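# A Short Proof of the Entropic Inequality Constraints from *e*-separation Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden variable directed acyclic graphs (DAGs) restrict the distribution of their observed variables through inequalities as well as equalities. Finkelstein, Zjawin, Wolfe, Shpitser and Spekkens showed that an *e*-separation relation bounds the dependence between two sets of variables by the entropy of a discrete bottleneck between them. We derive all five inequalities of their theorem from a single bound on a likelihood ratio. The proof needs only the soundness of *d*-separation and the nonnegativity of relative entropy. Variables outside the bottleneck need not be discrete, and the conditioning set may contain descendants of the bottleneck.

## 1 Introduction

A causal DAG records which variables in a system may act directly on which others. To test such a model against data, one needs to know the constraints it places on the observed variables. If nothing is hidden, these are conditional independences. Hidden variables give rise to inequality constraints as well, and these are harder to find.

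Finkelstein et al. [1] obtained a family of such inequalities from the *e*-separation criterion of Evans [2]. If deleting a set $D$ from the graph separates $A$ from $B$, then the entropy of $D$ limits the information that $A$ and $B$ share given $D$. Their proof passes to a graph with split nodes and invokes a theorem of Evans. It then develops three rules for translating counterfactual entropies into observed ones, and cancels the unobservable terms in a different sum of inequalities for each of three cases.

We instead exhibit one distribution $R$ that satisfies the relevant independence exactly and is close to the true distribution $P$. Informally, $R$ is what results if we guess the value of $D$ and run the system on the guess. A correct guess reproduces the real system, so $P/R$ is at most the reciprocal of the probability of guessing correctly. The expected logarithm of that reciprocal is an entropy of $D$. The three cases of the theorem differ only in what we may look at before guessing.

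Section 2 fixes notation. Section 3 states the theorem and compares the two proofs, and Section 4 records a by-product. Earlier work is credited in Section 5, and Section 6 concludes. The complete proof is in Appendix A.

## 2 Preliminaries

### 2.1 Causal Inference Background

As in [1], a model on a finite DAG $\mathcal G$ is a system of structural equations
$$V=f_V(pa_{\mathcal G}(V),\epsilon_V),$$
one for each observed or hidden node $V$, with mutually independent noise terms $\epsilon_V$. Variables take values in standard Borel spaces, and *discrete* means finite or countably infinite. The letters $A,B,C,D$ denote disjoint sets of variables.

**Definition 1 (*d*-separation).** $A$ and $B$ are *d-separated* by $C$ if every path between them contains either a non-collider in $C$, or a collider that is not in $C$ and has no descendant in $C$.

The one fact we quote about graphical models is the soundness of this criterion [3, 4]: in any model on a DAG in which $C$ *d*-separates $A$ from $B$, we have $A\perp B\mid C$.

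**Definition 2 (*e*-separation).** Let $\mathcal G-D$ be the subgraph induced by the nodes outside $D$. We write $(A\perp_e B\mid C\text{ upon }\lnot D)$ if $C$ *d*-separates $A$ from $B$ in $\mathcal G-D$.

### 2.2 Entropies

Logarithms are to base 2, and $\mathbb E$ denotes expectation under $P$. For variables that are not discrete, a ratio of distributions means a Radon–Nikodym derivative. Statements given $C=c$ concern almost every $c$, since conditional distributions are determined only to that extent. For discrete $C$, this means every value of positive probability.

**Definition 3.** The **relative entropy**, the **conditional mutual information** and, for discrete $D$, the **conditional entropy** are
$$\mathrm{KL}(P\|R)=\mathbb E\log\frac PR,\qquad I(X:Y\mid Z)=\mathbb E\log\frac{P(Y\mid X,Z)}{P(Y\mid Z)},\qquad H(D\mid Z)=\mathbb E\log\frac1{P(D\mid Z)}.$$
The first two are $+\infty$ if the derivative does not exist. All three are nonnegative, the first two by Jensen's inequality.

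## 3 *e*-separation Constraints

A distribution cannot be far from satisfying an independence if it is close to one that satisfies it exactly. The following classical fact, which involves no graph, makes this precise.

**Lemma 4.** (Proof in Appendix A.) *If $X\perp Y\mid Z$ under a probability distribution $R$, then under any distribution $P$ of the same variables, $I(X:Y\mid Z)\le \mathrm{KL}(P\|R)$.*

### 3.1 Entropic Constraints from *e*-separation

**Theorem 5** (Finkelstein et al. [1, Theorem 5]). (Proof in Appendix A.) *Let $D$ be discrete and let $(A\perp_e B\mid C\text{ upon }\lnot D)$ hold in $\mathcal G$. Every model on $\mathcal G$ satisfies*
$$I(A:B\mid C,D)\le H(D).\tag{1}$$
*If $C$ contains no descendant of $D$, then for each value $c$,*
$$I(A:B\mid C{=}c,D)\le H(D\mid C{=}c),\tag{2a}$$
$$I(A:B\mid C,D)\le H(D\mid C).\tag{2b}$$
*If neither $A$ nor $C$ contains a descendant of $D$, then for each value $c$,*
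$$I(A:B,D\mid C{=}c)\le H(D\mid C{=}c),\tag{3a}$$
$$I(A:B,D\mid C)\le H(D\mid C).\tag{3b}$$

The guessing picture explains the hypotheses. A nondescendant of $D$ can be generated before the guess is made, and can therefore inform it. Guessing blindly gives (1), guessing from $C$ gives (2), and guessing from $A$ and $C$ gives (3).

### 3.2 Relating the Two Proofs

Both proofs start from the system in which $D$ is held at a fixed value. The proof in [1] compares that system with the real one through their entropies, which is what calls for translation rules and cancellations. We compare their probabilities, and take a logarithm only at the end. Node splitting, Evans's theorem, the translation rules and the three sums of inequalities are then unnecessary. Unobservable entropies and differential entropies never appear.

This also avoids a difficulty. Holding $D$ fixed can lower the entropy of its descendants, and for that reason an intermediate inequality in [1] can fail as written. Appendix B gives an example.

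## 4 Applications

Theorem 5 treats each of $A$ and $C$ as a block, so a single descendant of $D$ in either set forfeits the corresponding improvement. Our proof gives the intermediate cases at no extra cost.

**Corollary 5.1.** (This is inequality (7) in Appendix A.) *Let $D$ be discrete, let $(A\perp_e B\mid C\text{ upon }\lnot D)$, and let $N\subseteq A\cup C$ contain no descendant of $D$. Then $I(A:B\mid C,D)\le H(D\mid N)$.*

**Example 1.** Consider the graph with edges $A_1\to D$, $D\to A_2$ and $D\to B$, a hidden common cause of $D$ and $A_2$, and another of $D$ and $B$. Deleting $D$ separates $\{A_1,A_2\}$ from $B$. For this relation, Theorem 5 bounds $I(A_1,A_2:B\mid D)$ by $H(D)$, while the corollary bounds it by $H(D\mid A_1)$.

## 5 Related Work

Theorem 5 is due to Finkelstein et al. [1], and we know of no earlier proof of the general statement other than theirs. Its special case for the instrumental graph appears in [5, 6].

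The ingredients of our proof have precedents. Step 1 is Evans's construction [2, proof of Theorem 4.2] in the language of structural equations, and we prove what we use of it. The domination of observed probabilities by interventional ones also underlies the bounds in [7, 8, 9]. Lemma 4 is half of the classical description of conditional mutual information as the distance to the nearest Markov chain; see [10].

Jung and Kang [11] bound the relative entropy between observational and interventional distributions by the negative logarithm of the propensity score, in order to bound causal effects. The second inequality in (7) is an averaged estimate of the same kind. Such estimates are also familiar from parallel repetition [12]. Janzing et al. [13] measure causal strength by the relative entropy to a model in which cut edges are fed independent inputs, and relate it to conditional mutual information. Kenig [14] bounds the conditional mutual information of a *d*-separated triple when the DAG holds only approximately.

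Our contribution is the observation that Lemma 4, applied to the distribution (6) below, yields the whole theorem.

## 6 Conclusion

The entropic constraints of [1] express one fact: under *e*-separation, the true distribution lies within $H(D\mid N)$ bits of a distribution with an exact conditional independence. The same argument bounds any other conditional mutual information that vanishes under that comparison distribution. It may therefore be useful for graphs in which several *e*-separation relations share a bottleneck.

## Appendix A: Proofs

### Proof of Lemma 4

We may assume $P\ll R$, since otherwise the bound is infinite. As $R(x,y,z)=R(x,z)R(y\mid z)$,
$$\log\frac{P(x,y,z)}{R(x,y,z)}=\log\frac{P(y\mid x,z)}{P(y\mid z)}+\log\frac{P(y\mid z)}{R(y\mid z)}+\log\frac{P(x,z)}{R(x,z)}$$
holds $P$-almost surely. Take expectations. The first term on the right gives $I(X:Y\mid Z)$. The second gives an average of relative entropies and the third a relative entropy, so both are nonnegative. ∎

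### Proof of Theorem 5

For variables that are not discrete, (4)–(6) are read as relations between measures.

**Step 1: Hold $D$ fixed.** For a value $d$, discard the structural equations of $D$ and substitute $d$ for $D$ in the others, keeping the same noise terms. Call the resulting variables $V(d)$, and let $Q_d$ be the distribution of $(A(d),B(d),C(d))$. The new equations form a model on $\mathcal G-D$, so *d*-separation gives
$$Q_d(a,b,c)=Q_d(a,c)\,Q_d(b\mid c).\tag{4}$$
By induction along a topological order, $V(d)=V$ on the event $\{D=d\}$, and $V(d)=V$ always if $V$ is not a descendant of $D$. In particular, the event $\{(A,B,C)\in F,\ D=d\}$ is contained in $\{(A(d),B(d),C(d))\in F\}$ for every measurable $F$. Thus
$$P(a,b,c,d)\le Q_d(a,b,c).\tag{5}$$

**Step 2: Guess $D$.** Let $N\subseteq A\cup C$ contain no descendant of $D$, write $n$ for the corresponding part of $(a,c)$, and set
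$$R(a,b,c,d)=P(d\mid n)\,Q_d(a,b,c).\tag{6}$$
Since $N(d)=N$, the $(N,D)$-marginal of $R$ is $P(d\mid n)P(n)=P(n,d)$. Hence $R$ is a probability distribution. The factor $P(d\mid n)$ does not involve $b$, so (4) gives $R(b\mid a,c,d)=Q_d(b\mid c)$. Hence $A\perp B\mid C,D$ under $R$.

By (5), $P(d\mid n)\cdot P\le R$. As $P(D\mid N)>0$ almost surely under $P$, the ratio $P/R$ exists and is at most $1/P(d\mid n)$. Lemma 4 now gives
$$\boxed{\,I(A:B\mid C,D)\ \le\ \mathbb E\log\frac PR\ \le\ \mathbb E\log\frac1{P(D\mid N)}\ =\ H(D\mid N).\,}\tag{7}$$
If $C\subseteq N$, then $P$ and $R$ have the same $C$-marginal, so conditioning both on $C=c$ leaves their ratio unchanged. Also $A\perp B\mid D$ under $R(\cdot\mid c)$. So (7) then holds with every term conditioned on $C=c$ as well.

**Step 3: Choose $N$.** Taking $N=\emptyset$ gives (1). Taking $N=C$ gives (2a) and (2b). Taking $N=A\cup C$ and using the chain rule gives
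$$\begin{aligned}I(A:B,D\mid C{=}c)&=I(A:D\mid C{=}c)+I(A:B\mid C{=}c,D)\\&\le I(A:D\mid C{=}c)+H(D\mid A,C{=}c)\ =\ H(D\mid C{=}c).\end{aligned}$$
This is (3a), and its average over $c$ is (3b). No entropies were subtracted, so infinite values need no separate treatment. ∎

## Appendix B: Comparing Observed and Counterfactual Entropies

This appendix supports the remark in Section 3.2 and is not needed for the proof. When $C$ is empty, the first of the four inequalities summed in [1] reads, in our notation,
$$H(A\mid D)\le\sum_d P(d)\,H(A(d)).$$
Let $U$ and $\epsilon_A$ be independent fair bits, and let $B$ be an isolated node. Put $D=U$ and $A=\epsilon_A\cdot\mathbf 1\{D=U\}$. In the real system $A=\epsilon_A$, so the left side is $1$. For either value of $d$, the variable $A(d)=\epsilon_A\cdot\mathbf 1\{U=d\}$ equals $1$ with probability $1/4$, so the right side is about $0.811$. That intermediate inequality therefore fails in this model. The theorem itself stands, as Appendix A shows.
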